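# A Stein Phenomenon for Adaptation in $\mathcal X$-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Not knowing the Hölder regularity of a continuum-armed bandit has a polynomial cost. We show that this cost drops when the player faces several problems at once, even if they are unrelated and each has its own unknown regularity. For $N$ problems of horizon $T$ played in parallel, we determine the optimal guarantees on the total regret, up to universal constants, as functions of the unordered list of regularities. The best possible ratio to a player who is given that list is of order $\max\big(1,(\sqrt T/N)^{1/3}\big)$. Our algorithm plays every problem with two independent learners, and explores more on all problems when these learners disagree.

## 1 Introduction

Consider a bandit problem on $[0,1]$ whose mean-payoff function is Hölder around its maximum, with constant $L$ and exponent $\alpha$. When these parameters are known, the minimax regret after $T$ rounds is of order

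$$L^{1/(2\alpha+1)}\,T^{(\alpha+1)/(2\alpha+1)}.\tag{1}$$

Locatelli and Carpentier [14] proved that (1) is out of reach when they are unknown. Hadiji [5] then described what remains possible. The player picks a budget $B\ge\sqrt T$ and obtains, up to logarithms,

$$\max\big(B,\ T L^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}\big).\tag{2}$$

These guarantees are admissible, and the choice of $B$ has to be made in advance.

Statisticians know that admissibility is fragile. Stein [17] showed that an admissible estimator can become inadmissible when it is applied separately to several unrelated problems. This suggests the question:

> *Does it help to play unrelated bandit problems together?*

**A Stein phenomenon.** The rewards of one problem say nothing about where the maximum of another lies, nor about its regularity. The answer is nevertheless yes. The cost in (2) comes from narrow peaks that the player cannot afford to look for. It is hard to hide such peaks in many problems at once, since a few will be found by luck. The player then learns that searching pays on average, and can search harder everywhere.

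For instance, suppose that all $N$ problems happen to have regularity $(L,\alpha)$. Without knowing this, our algorithm has a regret per problem of order

$$L^{1/(2\alpha+1)}T^{(\alpha+1)/(2\alpha+1)}+N^{-\alpha/(\alpha+1)}\,L^{1/(\alpha+1)}T^{(\alpha+2)/(2\alpha+2)}.\tag{3}$$

The second term is (2) with $B=\sqrt T$, divided by a power of $N$. Once $N\ge\sqrt T$, the regret is of order (1) for every regularity.

### 1.1 Related work

**Adaptation in one problem.** The rate (1) goes back to Kleinberg [8]. The closest work to ours is [5, 14]. Related trade-offs are known for a favored arm [11], for an unknown number of optimal arms [7, 19], and for higher-order smoothness [13].

**Contexts.** The index of a problem can be viewed as a context. Krishnamurthy et al. [9] and Zhu and Mineiro [18] give adaptive algorithms for contextual bandits with continuous actions, and the latter recover (2). Their bounds grow with the log-cardinality of a class of policies or regressors. Here this is at least of order $N$, and the bounds do not improve on $N$ times (2).

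**Several problems.** Meta-learning usually relies on something the tasks share, such as a prior [10]. Park et al. [15] learn a common Lipschitz constant from past finite-armed tasks. They assume that a fraction of the tasks nearly attain this constant and that all arms have been sampled enough. We assume no link between the problems, and all exploration counts in the regret. Our benchmark is that of compound decision theory, due to Robbins [16]: an oracle who knows the list of parameters but not their order.

**Borrowed ideas.** Our building block is the greedy algorithm on random arms. Its analysis through the running minimum of an empirical mean is due to Bayati et al. [1], and Jedor et al. [6] applied that approach to Hölder functions. Comparing independent runs is the idea of the Gelman–Rubin diagnostic [4], and tuning by comparisons is in the spirit of Lepski's method [12]. The functions in our lower bound are variants of those in [5, 14].

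### 1.2 Contributions and outline

Section 2 attaches two quantities to a list of regularities, a cost of learning and a cost of adaptation. Both are lower bounds (Theorem 1). We also show that a player who protects every problem individually gains nothing from playing them together.

Section 3 presents an algorithm that matches the lower bounds for all lists simultaneously (Theorem 2). Up to a universal constant, every algorithm is therefore dominated by ours for some value of its single parameter. We deduce the admissible rates for $N=T^\nu$ and the worst-case ratio to the oracle. These results concern problems played in parallel. For any other order of play, our upper bound loses one logarithm.

Section 4 proves the upper bound. The other proofs are in the appendices.

## 2 Setup and preliminary discussion

### 2.1 Notation

There are $N$ problems, each with arm space $[0,1]$. In problem $i$, arm $x$ yields independent rewards from a fixed law on $[0,1]$ with mean $f_i(x)$. We write $M_i=\max f_i$.

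A *schedule* is a fixed sequence $i_1,\dots,i_{NT}$ in which every problem appears $T$ times. At round $t$, the player picks an arm of problem $i_t$ and receives a reward $Y_t$. She knows $N$ and $T$, and may use the past of all problems. Her total regret is

$$\mathbb E\sum_{t=1}^{NT}\big(M_{i_t}-Y_t\big).$$

Unless stated otherwise, the schedule is the *parallel* one, $1,\dots,N,1,\dots,N,\dots$

**Definition 1** (as in [5]). A function $f:[0,1]\to[0,1]$ belongs to $\mathcal H(L,\alpha)$ if it has a maximizer $x^\star$ such that $f(x^\star)-f(x)\le L|x^\star-x|^\alpha$ for all $x$.

We only consider pairs with $\alpha>0$ and $L\ge\max(1,4^{\alpha-1})$. For $\alpha\le1$ this reads $L\ge1$. For large $\alpha$ it rules out degenerate classes, since the arm $1/2$ is always $L2^{-\alpha}$-optimal. The classes grow with $L$, so no function is excluded.

**Definition 2.** A *profile* is a list $\mathbf p=((L_i,\alpha_i))_{i\le N}$ of such pairs. An environment has profile $\mathbf p$ if $f_{\sigma(i)}\in\mathcal H(L_i,\alpha_i)$ for all $i$, for some permutation $\sigma$. We denote by $\overline R(\mathbf p)$ the supremum of the total regret of an algorithm over these environments, and by $R^\star(\mathbf p)$ the infimum of $\overline R(\mathbf p)$ over algorithms.

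Thus $R^\star(\mathbf p)$ is the minimax regret when the profile is known. For $r\in[0,1]$ and $b>0$, set

$$v_i(r)=(r/L_i)^{1/\alpha_i},\qquad w_i(r)=r\,v_i(r),\qquad \rho_i(b)=\min\big(1,\ L_i^{1/(\alpha_i+1)}b^{-\alpha_i/(\alpha_i+1)}\big).$$

Here $v_i(r)\le1$ is a lower bound on the length of the set of $r$-optimal arms in the class $\mathcal H(L_i,\alpha_i)$. The number $\rho_i(b)$ is the largest $r\in[0,1]$ with $w_i(r)\le1/b$.

### 2.2 Lower bounds: how much can be hidden

One should think of $w_i(r)$ as the chance of finding a hidden peak of height $r$, per unit of regret spent on the search. Define the *cost of learning* and the *cost of adaptation* by

$$\Lambda(\mathbf p)=T\max\Big\{\sum_i r_i\ :\ r\in[0,1]^N,\ \ \sum_i T r_i\,w_i(r_i)\le N\Big\},\tag{4}$$

$$\Psi_B(\mathbf p)=T\max\Big\{\sum_i r_i\ :\ r\in[0,1]^N,\ \ \sum_i B\,w_i(r_i)\le 1\Big\}.\tag{5}$$

The constraint in (4) says that searching is not profitable: one unit of regret spent on each problem brings back at most $N$ in total. The constraint in (5) says that a budget $B$ per problem reveals at most one peak on average, over all the problems together.

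**Theorem 1.** *For any schedule, any algorithm and any profile $\mathbf p$,*

$$\overline R(\mathbf p)\ge2^{-16}\Lambda(\mathbf p).$$

*If moreover $\overline R(\mathbf q)\le NB$ for some profile $\mathbf q$, then*

$$\overline R(\mathbf p)\ge2^{-16}\Psi_B(\mathbf p).$$

The proof, in Appendix B, surrounds each rough problem with a suitable number of smooth problems that look like it. Three examples help to read the bounds.

**Equal regularities.** If all pairs equal $(L,\alpha)$, then by convexity the maxima are reached at constant vectors, and

$$\frac{\Lambda}{N}=\min\big(T,\ L^{\frac1{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}\big),\qquad \frac{\Psi_B}{N}=T\min\big(1,\ L^{\frac1{\alpha+1}}(NB)^{-\frac{\alpha}{\alpha+1}}\big).\tag{6}$$

**A common exponent.** If all $\alpha_i=\alpha$, Hölder's inequality gives

$$\Psi_B\le T\Big(\sum_iL_i\Big)^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)},$$

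with equality unless a constraint $r_i\le1$ is active. The $N$ problems together cost as much as one problem with constant $\sum_iL_i$.

**A few rough problems.** Let $s$ pairs equal $(1,\alpha)$, let the others equal $(1,1)$, and take $B\ge T^{2/3}$. Optimizing over the two blocks separately shows that $NB+\Lambda+\Psi_B$ is of order

$$NB+N(sT/N)^{(\alpha+1)/(2\alpha+1)}+s^{1/(\alpha+1)}\,TB^{-\alpha/(\alpha+1)}.$$

Separate play has $s$ in place of $s^{1/(\alpha+1)}$. The middle term includes the price of not knowing which problems are rough, which the oracle also pays.

We will use the following facts, proved in Appendix A.1.

**Lemma 1.** *Fix a profile and $B>0$.*

(a) $N\sqrt T\le\Lambda\le NB+T\sum_i\rho_i(B)$, *and* $\Psi_B\le T\sum_i\rho_i(B)$.

(b) $\Psi_B\le\Lambda\,\max\big(1,\sqrt{T/(NB)}\big)$.

(c) *If $Nb\ge\Lambda$, then $T\sum_i\rho_i(b)\le\Lambda$.*

(d) *If $x\ge1$ and $r\in[0,1]^N$ satisfy $T\sum_ir_i>x(\Lambda+\Psi_B)$, then $\sum_iw_i(r_i)\min(B,Tr_i/N)\ge x$.*

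### 2.3 Can we gain without putting any problem at risk?

Stein's estimator lowers the total risk but may raise the risk of individual coordinates; see Efron and Morris [2]. In our setting this sacrifice cannot be avoided.

**Proposition 1.** *Fix a pair $(\ell,\gamma)$. Suppose that, for each $i$, the expected regret on problem $i$ is at most $b_i>0$ whenever $f_i\in\mathcal H(\ell,\gamma)$, whatever the other problems are. Then for every profile,*

$$\overline R(\mathbf p)\ge2^{-15}\,T\sum_i\rho_i(b_i).$$

This applies in particular to algorithms that treat the problems separately. To reach $\Psi_B$, the player must agree to explore more on a smooth problem because of what she saw elsewhere.

## 3 An optimal joint algorithm and its analysis

### 3.1 Greedy on random arms as a building block

On a single problem, Greedy$(b)$ draws $b$ arms independently and uniformly from $[0,1]$. It then always plays the one with the largest empirical mean. Unplayed arms have empirical mean $+\infty$, and ties go to the smallest index.

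Attach to each drawn arm $j$ an infinite sequence of rewards. Let $Z_j$ be the infimum over $s\ge1$ of the average of the first $s$ of them. The $Z_j$ are i.i.d. Let $A(n)$ be the total reward of the first $n$ plays of Greedy$(b)$.

**Lemma 2.** *Let $f\in\mathcal H(L,\alpha)$ have maximum $M$, and let $w,\rho$ be the functions associated with $(L,\alpha)$.*

(a) $A(n)\ge n\max_jZ_j-b$ *for all $n$.*

(b) $\mathbb P[Z_j\ge M-2r]\ge w(r)$ *for $r\in[0,1]$, and* $\mathbb E\,(M-\max_jZ_j)^+\le3\rho(b)$.

(c) $\mathbb E\sup_{n\ge1}\,(A(n)-nM-b)^+/n\le1/(8b)$.

The proof is in Appendix A.2. Each drawn arm acts as a lottery ticket. It costs one unit of regret, and with probability at least $w(r)$ it secures an average reward of $M-2r$.

As a first consequence, run Greedy$(\lceil\Lambda/N\rceil)$ on every problem. By Lemmas 1(a,c) and 2(a,b), the regret is at most $2\Lambda+3\Lambda$. Together with Theorem 1,

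$$2^{-16}\Lambda(\mathbf p)\le R^\star(\mathbf p)\le5\Lambda(\mathbf p).\tag{7}$$

### 3.2 Replicate, Compare, Double: the ReCoD algorithm

The player cannot observe her regret, because she does not know the $M_i$. She can, however, run two independent learners on the same problem and compare their rewards. A large difference means that one has found a peak which the other has missed.

> **Algorithm 1: ReCoD (Replicate, Compare, Double)**
>
> **Input:** $N$, $T$, and an integer $B\ge\sqrt T$.
>
> **For** regimes $k=0,1,2,\dots$, until the schedule ends:
>
> 1. Set $b=b_k=2^kB$. On each problem, start two fresh, independent copies of Greedy$(b)$.
> 2. Give the rounds of each problem alternately to its two copies.
> 3. After each round $t$, let $n_i=n_i(t)$ be the number of pairs of rounds that problem $i$ has completed in this regime. Let $A_i^1(n_i)$ and $A_i^2(n_i)$ be the total rewards of its copies in their first $n_i$ plays. With the convention $0/0=0$, compute
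>
> $$D(t)=T\sum_{i=1}^N\frac{\big(|A_i^1(n_i)-A_i^2(n_i)|-2b\big)^+}{n_i}.$$
>
> 4. If $D(t)>2Nb$, *raise an alarm* and move to the next regime.

The statistic $D(t)$ is the observed disagreement, extrapolated to the full horizon. The threshold $2Nb$ is the price of the tickets in use. One large disagreement in a single problem can double the budget of all the others.

**Theorem 2.** *On the parallel schedule, ReCoD satisfies, for every profile $\mathbf p$,*

$$\overline R(\mathbf p)\le36\,NB+1760\,\Lambda(\mathbf p)+32\,\Psi_B(\mathbf p).$$

*On any other schedule, for example when the problems come one after another, the bound holds with the additional term $4\big(\Lambda(\mathbf p)+\Psi_B(\mathbf p)\big)\log_2T$.*

By Lemma 1(a), the first bound never exceeds a constant times the sum of the $N$ guarantees (2). With (6) and $B=\lceil\sqrt T\rceil$, it gives (3).

### 3.3 Discussion: optimality and admissible rates

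The corollaries below are proved in Appendix A.3. The first says that, up to constants, no other algorithm needs to be considered.

**Corollary 1.** *There is a universal constant $C$ with the following property. For every algorithm $\mathcal A$, there is an input $B$ such that*

$$\overline R^{\,\mathrm{ReCoD}}(\mathbf p)\le C\,\overline R^{\,\mathcal A}(\mathbf p)\qquad\text{for all profiles }\mathbf p.$$

To compare with [5], let $N=\lceil T^\nu\rceil$ with $\nu>0$, and allow algorithms to depend on $T$. A nonincreasing function $\theta:(0,\infty)\to[0,1]$ is *achieved* if $\overline R/N=O(T^{\theta(\alpha)+\varepsilon})$ on the constant profile $(L,\alpha)$, for every pair and every $\varepsilon>0$. It is *admissible* if it is minimal among achieved functions for the pointwise order.

**Corollary 2.** *The admissible rate functions are*

$$\theta_{m,\nu}(\alpha)=\max\Big(m,\ \frac{\alpha+1}{2\alpha+1},\ 1-(m+\nu)\frac{\alpha}{\alpha+1}\Big),\qquad \frac12\le m\le\max\Big(\frac12,\,1-\nu\Big).$$

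Setting $\nu=0$ in this formula gives the rates of [5]. *All of them become inadmissible as soon as $\nu>0$.* A rate of [5] meets the minimax exponent at no more than one value of $\alpha$. The rate $\theta_{m,\nu}$ meets it on the whole interval where $m\le(\alpha+1)/(2\alpha+1)\le m+\nu$.

### 3.4 About the remaining parameter: the $N\ge\sqrt T$ case

For $\nu\ge1/2$, Corollary 2 leaves a single admissible rate, the minimax one. The next result is nonasymptotic and covers all profiles.

**Corollary 3.** *Let $\kappa=\max\big(1,(\sqrt T/N)^{1/3}\big)$. There are universal constants $c,C>0$ such that*

$$c\,\kappa\ \le\ \inf_{\text{algorithms}}\ \sup_{\mathbf p}\ \frac{\overline R(\mathbf p)}{R^\star(\mathbf p)}\ \le\ C\,\kappa.$$

*The upper bound is attained by ReCoD with $B=\lceil\kappa\sqrt T\rceil$.*

Adaptation therefore costs only a constant factor exactly when $N$ is at least of order $\sqrt T$. In that case the player has no trade-off left to settle.

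## 4 Proof of Theorem 2

Fix an environment with profile $\mathbf p$. Reorder the profile so that $f_i\in\mathcal H(L_i,\alpha_i)$, and write $\Phi=\Lambda+\Psi_B$.

Draw in advance the arms and reward sequences of every copy, for all problems and regimes. These arrays are independent, and they define $A_i^c(n)$ in each regime for all $n$. Whether regime $k$ starts, and at which round $\sigma_k$, depends only on the arrays of earlier regimes. We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on those earlier arrays, on the event that regime $k$ starts.

Given $\sigma_k$, the counts $n_i(t)$ are deterministic. We define them, and $D(t)$, for all $\sigma_k\le t\le NT$, as if the regime were never interrupted.

**Bounding the cost of the tickets.** Alarms are unlikely once the budget is large enough.

**Lemma 3.** *If $Nb_k\ge24\Lambda$, then regime $k$ raises an alarm with $\mathbb P_k$-probability at most $1/4$.*

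*Proof.* Write $b=b_k$. For copy $c$ of problem $i$, let $G_i^c=(M_i-\max_jZ_j)^+$, and let $U_i^c$ be the supremum in Lemma 2(c). By Lemma 2(a), for all $n\ge1$,

$$A_i^2(n)-A_i^1(n)-2b=\big(A_i^2(n)-nM_i-b\big)+\big(nM_i-A_i^1(n)-b\big)\le n\,(U_i^2+G_i^1).$$

The same holds with the copies exchanged. Hence $\sup_tD(t)\le T\sum_{i,c}(G_i^c+U_i^c)$. By Lemma 2(b,c), Lemma 1(c) and $b^2\ge T$,

$$\mathbb E_k\sup_tD(t)\le6T\sum_i\rho_i(b)+\frac{NT}{4b}\le6\Lambda+\frac{Nb}4\le\frac{Nb}2.$$

Markov's inequality at the threshold $2Nb$ concludes. ∎

Let $k^\star$ be the first index with $Nb_{k^\star}\ge24\Lambda$, so that $Nb_{k^\star}\le NB+48\Lambda$. Regime $k^\star+j$ starts with probability at most $4^{-j}$. Therefore

$$\sum_kNb_k\,\mathbb P[\text{regime }k\text{ starts}]\le Nb_{k^\star}\Big(1+\sum_{j\ge0}2^{-j}\Big)\le3NB+144\Lambda.\tag{8}$$

**Bounding the regret that goes unnoticed.** This is the main step. In regime $k$, with $b=b_k$, define the excess regret of copy $c$ by

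$$e_i^c(t)=\frac{\big(n_iM_i-A_i^c(n_i)-3b\big)^+}{n_i}\in[0,1],\qquad E^c(t)=T\sum_ie_i^c(t).$$

Let $W_k^c$ be the maximum of $E^c(t)$ over the rounds $t\ge\sigma_k$ such that $D(s)\le2Nb$ for all $\sigma_k\le s\le t$. Set $W^c_k=0$ if there is no such round.

**Lemma 4.** *For $c\in\{1,2\}$ and $x\ge2$,*

$$\mathbb P_k\big[W_k^c>4Nb_k+4x\Phi\big]\le\exp\big(-2^{k-1}(x-2)\big).$$

*Proof.* We treat $c=1$; the other case is identical. Condition also on the arrays of all first copies in regime $k$. This fixes the function $E^1$.

Let $t$ be the first round with $E^1(t)>4Nb+4x\Phi$. If there is none, the event is empty. Otherwise the event implies $D(t)\le2Nb$. Set $r_i=e_i^1(t)/4$. These numbers are fixed by the conditioning, and

$$T\sum_ir_i>Nb+x\Phi.\tag{9}$$

Say that arm $j$ of the *second* copy of problem $i$ *wins* if its variable $Z_j$ is at least $M_i-2r_i$. These events are independent over $(i,j)$. By Lemma 2(b), each has probability at least $w_i(r_i)$.

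Suppose that $r_i>0$ and that problem $i$ has a winning arm. Then, at round $t$,

$$A_i^1(n_i)=n_iM_i-3b-4n_ir_i\qquad\text{and}\qquad A_i^2(n_i)\ge n_iM_i-2n_ir_i-b.$$

So problem $i$ contributes at least $2Tr_i$ to $D(t)$.

Let $\mathcal I_j$ be the set of problems with a winner among their first $j$ arms, and let $S_j=T\sum_{i\in\mathcal I_j}r_i$, with $S_0=0$. We have shown that $D(t)\ge2S_b$. It remains to bound the probability that $S_b\le Nb$.

Reveal the arms one index $j$ at a time. If $S_{j-1}\le Nb$, then (9) gives $T\sum_{i\notin\mathcal I_{j-1}}r_i>x\Phi$. Lemma 1(d), applied to $r$ with the coordinates in $\mathcal I_{j-1}$ set to zero, yields

$$\sum_{i\notin\mathcal I_{j-1}}w_i(r_i)\min\Big(1,\frac{Tr_i}{NB}\Big)\ge\frac xB.$$

We have $1-e^{-y}\ge\frac12\min(1,y)$ for $y\ge0$. Thus, on $\{S_{j-1}\le Nb\}$, the conditional expectation of $e^{-(S_j-S_{j-1})/(NB)}$ is at most

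$$\prod_{i\notin\mathcal I_{j-1}}\Big(1-w_i(r_i)\big(1-e^{-Tr_i/(NB)}\big)\Big)\le e^{-x/(2B)}.$$

Since $S_j$ is nondecreasing, induction on $j$ gives

$$\mathbb E\big[e^{-S_j/(NB)}\,\mathbf 1\{S_j\le Nb\}\big]\le e^{-jx/(2B)}.$$

Taking $j=b$, the probability that $S_b\le Nb$ is at most $e^{b/B-bx/(2B)}$. This is the claim, because $b/B=2^k$. ∎

Integrating over $x$, we obtain

$$\mathbb E_k\big(W_k^c-4Nb_k-8\Phi\big)^+\le4\Phi\int_0^\infty e^{-2^{k-1}y}\,\mathrm dy=8\Phi\,2^{-k}.\tag{10}$$

**Conclusion.** Let $\tau$ be the last round of regime $k$. No alarm was raised in this regime before $\tau$. Write $n_i=n_i(\tau-1)$, with $n_i=0$ if $\tau=\sigma_k$, and set $\bar n_k=\max_in_i\le T/2$.

At most $N+1\le2Nb_k$ rounds of the regime lie outside the pairs counted by the $n_i$. Each of them contributes at most $1$ to the realized regret. Hence

$$
\begin{aligned}
\sum_{t=\sigma_k}^{\tau}(M_{i_t}-Y_t)
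&\le2Nb_k+\sum_{i,c}\big(n_iM_i-A_i^c(n_i)\big)\\
&\le8Nb_k+\frac{\bar n_k}T\big(W_k^1+W_k^2\big)\\
&\le12Nb_k+16\Phi\,\frac{\bar n_k}T+\frac12\sum_c\big(W_k^c-4Nb_k-8\Phi\big)^+.
\end{aligned}
$$

Sum over the regimes that start and take expectations. By (8) and (10), the total regret is at most

$$36NB+1728\Lambda+16\Phi+16\Phi\ \mathbb E\sum_k\frac{\bar n_k}T.\tag{11}$$

On the parallel schedule, a regime with $\bar n_k\ge1$ lasts at least $(2\bar n_k-1)N+1\ge\bar n_kN$ rounds. Hence $\sum_k\bar n_k\le T$, and (11) gives the first bound.

On any schedule, an alarm requires $n_i>2b_k$ for some $i$, which forces $2^k<\sqrt T/4$. There are thus at most $\max(1,\frac12\log_2T)$ regimes, and $\sum_k\bar n_k/T\le1+\frac14\log_2T$. This gives the second bound. ∎

## 5 Further considerations

**Other arm spaces.** The proof of Theorem 2 uses only one property of problem $i$: a random arm is $r$-optimal with probability at least $v_i(r)$, for a continuous nondecreasing $v_i:[0,1]\to[0,1]$. With $w_i$, $\Lambda$ and $\Psi_B$ defined from $v_i$, the theorem holds on any arm spaces, which may differ between problems. The choice $v_i(r)=(r/L_i)^{d_i/\alpha_i}$ covers $[0,1]^{d_i}$ with the supremum norm. A constant $v_i$ covers an unknown proportion of optimal arms, as in [19].

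**What is left open.** We do not know whether the logarithm for general schedules can be removed. Lemma 2 uses bounded rewards, whereas [5] allows subgaussian noise. The numerical constants have not been optimized.

# Supplementary material

## A Omitted proofs

### A.1 Lemma 1: properties of the two costs

We repeatedly use $w_i(r)\le r$, and $w_i(r/x)\le w_i(r)/x$ for $x\ge1$.

(a) The constant vector $T^{-1/2}$ is feasible in (4), which gives the lower bound on $\Lambda$. If $r_i>\rho_i(B)$, then $Bw_i(r_i)>1$. So every vector feasible in (5) satisfies $r_i\le\rho_i(B)$ for all $i$. For the same reason, $r_i\le\rho_i(B)+Br_iw_i(r_i)$ always holds. Summing this for a vector feasible in (4) gives the upper bound on $\Lambda$.

(b) Let $r$ be feasible in (5) and $x=\max(1,\sqrt{T/(NB)})$. Then

$$\sum_iT\,\frac{r_i}x\,w_i\Big(\frac{r_i}x\Big)\le\frac T{x^2B}\le N,$$

so $r/x$ is feasible in (4).

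(c) Suppose that $T\sum_i\rho_i(b)=x^2\Lambda$ with $x>1$, and set $r_i=\rho_i(b)/x$. Then $w_i(r_i)\le1/(xb)$, so $\sum_iTr_iw_i(r_i)\le\Lambda/b\le N$. Thus $r$ is feasible in (4), although $T\sum_ir_i=x\Lambda>\Lambda$. This is a contradiction.

(d) Let $I=\{i:Tr_i/N\ge B\}$. Either $T\sum_{i\in I}r_i>x\Psi_B$, or $T\sum_{i\notin I}r_i>x\Lambda$.

In the first case, the restriction of $r/x$ to $I$ is infeasible in (5). Hence $\sum_{i\in I}Bw_i(r_i)>x$.

In the second case, its restriction to the complement of $I$ is infeasible in (4). Hence $\sum_{i\notin I}(Tr_i/N)\,w_i(r_i)>x^2\ge x$. ∎

### A.2 Lemma 2: Greedy on random arms

(a) Let $V=\max_jZ_j\le1$. The largest empirical mean is always at least $V$. Suppose an arm is played $s\ge2$ times in the first $n$ rounds. Just before the last of these plays, its empirical mean was the largest. Its total reward is therefore at least $(s-1)V\ge sV-1$. This also holds for $s=1$. Sum over the at most $b$ arms played.

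(b) The interval $[x^\star-v(r),x^\star+v(r)]\cap[0,1]$ has length at least $v(r)$. So with probability at least $v(r)$, arm $j$ has mean $\mu\ge M-r$. Condition on such an arm and set $a=M-2r$, where we may assume $r>0$.

If $a\le0$, then $Z_j\ge a$ surely. Otherwise, the running averages of the variables $1-Y$ form a nonnegative reverse martingale with mean $1-\mu$. Doob's maximal inequality gives $\mathbb P[Z_j<a]\le(1-\mu)/(1-a)$. Hence

$$\mathbb P[Z_j\ge a]\ge\frac{\mu-a}{1-a}\ge r.$$

Removing the conditioning proves the first claim.

Now let $G=(M-V)^+\le1$ and $\rho=\rho(b)$. The second claim is trivial if $\rho=1$. Otherwise $w(\rho)=1/b$, and for $r\in[\rho,1]$ we have $\mathbb P[G>2r]\le e^{-bw(r)}\le e^{-r/\rho}$. Thus

$$\mathbb E\,G\le2\rho+2\int_\rho^\infty e^{-r/\rho}\,\mathrm dr\le3\rho.$$

(c) Let $u>0$. By Hoeffding's lemma, $\exp\big(8u(A(n)-nM)-8u^2n\big)$ is a supermartingale started at $1$. It exceeds $e^{8ub}$ whenever $A(n)-nM-b>nu$. By Ville's inequality, this happens for some $n$ with probability at most $e^{-8ub}$. Integrate over $u$. ∎

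### A.3 The corollaries

*Proof of Corollary 1.* Let $\beta=\inf_{\mathbf q}\overline R^{\,\mathcal A}(\mathbf q)/N$. By Theorem 1 and Lemma 1(a), $\beta\ge2^{-16}\sqrt T$.

Take $B=\lceil\max(\sqrt T,2\beta)\rceil$. Some profile $\mathbf q$ then satisfies $\overline R^{\,\mathcal A}(\mathbf q)\le NB$, and $B\le2^{17}\beta$. By the definition of $\beta$ and by Theorem 1, each of $NB$, $\Lambda(\mathbf p)$ and $\Psi_B(\mathbf p)$ is at most $2^{17}\,\overline R^{\,\mathcal A}(\mathbf p)$. Apply Theorem 2. ∎

*Proof of Corollary 2.* By Theorem 2 and (6), ReCoD with $B=\lceil T^m\rceil$ achieves $\theta_{m,\nu}$ for every $m\in[1/2,1]$.

Conversely, let $\theta$ be achieved. The first part of Theorem 1 gives $\theta(\alpha)\ge(\alpha+1)/(2\alpha+1)$. Hence $m=\lim_{\gamma\to\infty}\theta(\gamma)$ lies in $[1/2,1]$, and $\theta\ge m$. Apply the second part to a constant profile $\mathbf q$ of exponent $\gamma$, with $B$ of order $T^{\theta(\gamma)+\varepsilon}$. Letting $\varepsilon\to0$ gives

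$$\theta(\alpha)\ge1-\big(\theta(\gamma)+\nu\big)\frac{\alpha}{\alpha+1}.$$

Letting $\gamma\to\infty$, we obtain $\theta\ge\theta_{m,\nu}$.

If $m+\nu\ge1$, the third term of $\theta_{m,\nu}$ is at most $1/(\alpha+1)$, which is below the second term. So $\theta_{m,\nu}$ is nondecreasing in $m$ on that range. Every achieved rate therefore lies above a member of the stated family.

It remains to see that these members are pairwise incomparable. For $\nu\ge1/2$ there is only one. For $\nu<1/2$, we have $\theta_{m,\nu}(\alpha)\to m$ as $\alpha\to\infty$, while $\theta_{m,\nu}(\alpha)=1-(m+\nu)\alpha+O(\alpha^2)$ as $\alpha\to0$. The order of two members is thus reversed between the two ends. ∎

*Proof of Corollary 3.* By (7), we may replace $R^\star$ by $\Lambda$.

Take $B=\lceil\kappa\sqrt T\rceil$. Lemma 1(a) gives $NB\le2\kappa\Lambda$. Since $T/(NB)\le\kappa^2$, Lemma 1(b) gives $\Psi_B\le\kappa\Lambda$. Theorem 2 then yields $\overline R\le1864\,\kappa\Lambda$ on every profile.

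Conversely, the ratio $\overline R/R^\star$ is always at least $1$. Suppose that $\overline R\le a\Lambda$ on every profile, with $a\ge1$. Set $B=4a\sqrt T$ and $K=NB\ge4$. Let $\mathbf q$ and $\mathbf p$ be the constant profiles $(4^\gamma,\gamma)$ and $(K^\gamma,\gamma)$. By (6),

$$\limsup_{\gamma\to\infty}\Lambda(\mathbf q)\le2N\sqrt T,\qquad\limsup_{\gamma\to\infty}\Lambda(\mathbf p)\le N\sqrt{KT},\qquad\Psi_B(\mathbf p)=NT.$$

For large $\gamma$ we thus have $\overline R(\mathbf q)\le NB$, and Theorem 1 applies. In the limit, $2^{-16}NT\le aN\sqrt{KT}$. Since $K=4aN\sqrt T$, this reads $a^3\ge2^{-34}\sqrt T/N$. ∎

## B Proofs of the lower bounds

All rewards in this appendix are Bernoulli. We use two standard facts (see [3], and Appendix F of [5]).

- The divergence between the laws of the history in two environments is the expected sum, under the first, of the divergences between the reward laws of the arms played.
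- If $Z$ takes values in $[0,1]$, then $|\mathbb E_{\mathbb P}Z-\mathbb E_{\mathbb Q}Z|\le\sqrt{\mathrm{KL}(\mathbb P,\mathbb Q)/2}$.

### B.1 The construction

Fix a profile $\mathbf p$, a set $I\subset\{1,\dots,N\}$, and for each $i\in I$ a height $r_i\in(0,1]$ and an integer $N_i\ge1$, with $\sum_{i\in I}N_i\le N$. Write $v_i=v_i(r_i)$ and set

$$\Delta_i=2^{-12}r_i,\qquad K_i=\max\Big(1,\Big\lfloor\frac1{4v_i}\Big\rfloor\Big)\ge\frac1{8v_i}.$$

To each $i\in I$, assign a *group* of $N_i$ problems, the groups being disjoint. The problems left over have constant mean $1/2$.

Each problem of group $i$ has the *base function* equal to $1/2$ on $[0,1/2]$ and to $1/2-\Delta_i$ on $(1/2,1]$. In each of these problems, split $(1/2,1]$ into $K_i$ equal cells. The group then has $J_i=N_iK_i$ cells.

An environment is described by $h=(h_i)_{i\in I}$, with $h_i\in\{0,\dots,J_i\}$. If $h_i\ge1$, the mean on cell $h_i$ of group $i$ is raised to $1/2+\Delta_i$. If $h_i=0$, the group is left unchanged.

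**Regularity.** Every allowed pair satisfies $L4^{-\alpha}\ge1/4$. Taking $x^\star=0$ shows that the base functions belong to every class $\mathcal H(L,\alpha)$. So do the constant functions.

For a raised function of group $i$, take $x^\star$ at the center of the raised cell. The function belongs to $\mathcal H(L_i,\alpha_i)$ provided that $2\Delta_i\le L_i(4K_i)^{-\alpha_i}$. If $v_i\ge1/4$, then $K_i=1$ and the right-hand side is at least $1/4$. Otherwise it is at least $L_iv_i^{\alpha_i}=r_i$. The condition holds in both cases.

Each group has at most one raised function. Hence every environment $h$ has profile $\mathbf p$, and the environment $h=0$ has every profile.

**Regret and information.** Let $Q_{i,j}\le T$ be the number of plays in cell $j$ of group $i$, and let $Q_i=\sum_jQ_{i,j}$. The expected regret $R_i(h)$ in group $i$ satisfies

$$R_i(h)=\Delta_i\,\mathbb E_hQ_i\ \ \text{ if }h_i=0,\qquad R_i(h)\ge\Delta_i\big(T-\mathbb E_hQ_{i,h_i}\big)\ \ \text{ if }h_i\ge1.\tag{12}$$

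The divergence from Bernoulli$(1/2-\Delta_i)$ to Bernoulli$(1/2+\Delta_i)$ is at most

$$\frac{4\Delta_i^2}{1/4-\Delta_i^2}\le18\Delta_i^2.\tag{13}$$

Let $\pi_i$ be the law under which $h_i=0$ with probability $1/2$, and $h_i$ is uniform on $\{1,\dots,J_i\}$ otherwise.

**Lemma 5.** *Fix all coordinates of $h$ except $h_i$, and let $q$ be the expectation of $Q_i$ when $h_i=0$. If $q\ge T/4$ or $144\Delta_i^2q\le J_i$, then the average of $R_i(h)$ over $h_i\sim\pi_i$ is at least $T\Delta_i/8$.*

*Proof.* If $q\ge T/4$, the value $h_i=0$ suffices, by (12). Otherwise, write $\mathbb E_j$ for the expectation when $h_i=j$. The two standard facts, (13) and Jensen's inequality give

$$\frac1{J_i}\sum_{j=1}^{J_i}\frac{\mathbb E_jQ_{i,j}}T\le\frac q{J_iT}+\sqrt{\frac{9\Delta_i^2q}{J_i}}\le\frac14+\frac14.$$

By (12), the average of $R_i(h)$ over $h_i\ge1$ is at least $T\Delta_i/2$. ∎

### B.2 Proof of Theorem 1

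**Choosing the groups.** Let $r$ be a maximizer in (4) or in (5). Set $u_i=Tr_iw_i(r_i)/N$ in the first case, and $u_i=Bw_i(r_i)$ in the second. In both cases $\sum_iu_i\le1$.

Let $I$ consist of the indices of the $\lceil N/2\rceil$ largest $r_i$, with zeros removed, and let $N_i=1+\lfloor u_iN/2\rfloor$. Then

$$\sum_{i\in I}N_i\le\lceil N/2\rceil+\lfloor N/2\rfloor=N,\qquad J_i\ge\frac{u_iN}{16v_i},\qquad \Sigma:=T\sum_{i\in I}\Delta_i\ge2^{-13}\,T\sum_{i=1}^Nr_i.$$

**The cost of learning.** With the maximizer of (4), we have $J_i\ge Tr_i^2/16$. If $q<T/4$, then $144\Delta_i^2q\le36\,T\Delta_i^2\le J_i$. So Lemma 5 applies to every group, whatever the other coordinates are. Drawing the $h_i$ independently from the $\pi_i$ gives

$$\overline R(\mathbf p)\ge\Sigma/8\ge2^{-16}\Lambda(\mathbf p).$$

**The cost of adaptation.** With the maximizer of (5), we have $J_i\ge NBr_i/16$. Let $R_0=\sum_{i\in I}\Delta_i\,\mathbb E_0Q_i$ be the regret in the environment $h=0$. This environment has profile $\mathbf q$, so $R_0\le NB$. It also has profile $\mathbf p$, so $\overline R(\mathbf p)\ge\Sigma/4$ if $R_0\ge\Sigma/4$.

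Assume now that $R_0<\Sigma/4$. Draw the $h_i$ independently and uniformly from $\{1,\dots,J_i\}$. By (13), the average over $h$ of $\mathrm{KL}(\mathbb P_0,\mathbb P_h)$ is at most

$$\sum_{i\in I}\frac{18\Delta_i^2\,\mathbb E_0Q_i}{J_i}\le288\cdot2^{-12}\,\frac{R_0}{NB}\le\frac18.$$

The variable $Z_h=\sum_{i\in I}\Delta_iQ_{i,h_i}/\Sigma$ takes values in $[0,1]$, and $\mathbb E_0Z_h\le R_0/\Sigma<1/4$. By the second standard fact and Jensen's inequality, the average over $h$ of $\mathbb E_hZ_h$ is at most $1/2$. By (12), the regret in environment $h$ is at least $\Sigma\,(1-\mathbb E_hZ_h)$, so its average is at least $\Sigma/2$.

In both cases, $\overline R(\mathbf p)\ge\Sigma/4\ge2^{-16}\Psi_B(\mathbf p)$. ∎

### B.3 Proof of Proposition 1

Take $I=\{1,\dots,N\}$, let group $i$ consist of problem $i$ alone, and set $r_i=\rho_i(b_i)$. Since $r_iv_i\le1/b_i$, we have $J_i=K_i\ge b_ir_i/8$.

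When $h_i=0$, problem $i$ belongs to $\mathcal H(\ell,\gamma)$. The assumption and (12) then give $\Delta_iq\le b_i$, whatever the other coordinates are. Hence

$$144\Delta_i^2q\le144\cdot2^{-12}\,r_ib_i\le J_i,$$

and Lemma 5 applies to every group. Drawing the $h_i$ independently from the $\pi_i$ gives

$$\overline R(\mathbf p)\ge\frac T8\sum_i\Delta_i=2^{-15}\,T\sum_i\rho_i(b_i).\qquad∎$$
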